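# A Semidefinite Gap for the Maximum Independent Set Problem on the Inverse Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shiraishi and Takahashi proposed the inverse graphs, which join $x$ to $x\pm1$ and $-1/x$ modulo a prime $p$, as concrete instances on which odd cycles cannot refute large independent sets. We prove that semidefinite programming fails on them as well. For large $p$ the independence ratio lies between $0.455$ and $0.488$, while the Lovász theta relaxation stays above $0.4928$, even with all odd-cycle inequalities and all valid inequalities on at most $p^{1/200}$ vertices. Branching on vertices with this relaxation therefore needs $2^{p/250}$ leaves. Our upper bound, which replaces $0.499975$, comes from drawing an independent set as a system of geodesics on a modular curve. For large fixed degree $d$ we also construct explicit graphs of logarithmic odd girth and independence ratio $O(\log^2 d/d)$, which is optimal up to a factor $O(\log d)$.

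---

***Introduction.***— Most sparse graphs appear to be hard instances of the maximum independent set problem (MIS), but it is difficult to name one and prove that it is hard. Even for a fixed method of refutation, two estimates are needed. One must show that the method returns a large value, and that the true optimum is smaller. For random graphs the second estimate follows by counting. For a named graph it requires an argument that the method itself cannot reproduce.

Shiraishi and Takahashi [1] took up this question for the inverse graphs, a classical family of almost cubic expanders [2]. They showed that refutation by cycles and chains gives only the trivial ratio $1/2$. From Hoffman's eigenvalue bound they derived the upper bound $0.499975$ on the true ratio, and they remarked that a better eigenvalue estimate would lower it. Their exact computations for $p\le311$ suggest a value near $0.46$. Other explicit instances, built from parity equations on high-dimensional expanders, are now known to defeat the sum-of-squares hierarchy [3,4]. Those results do not apply to the inverse graphs, for which we know of no improvement on Ref. [1].

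In this Letter we examine how far these estimates can be pushed. We show that no eigenvalue estimate can bring Hoffman's bound below $0.4928$, and that the same barrier holds for a much stronger semidefinite relaxation. We then pass the barrier by a geometric argument, which proves that the graphs are hard for that relaxation. We also bound the true ratio from below, and find that it exceeds the ratio of random cubic graphs. Finally we let the degree grow, and construct an almost optimal gap for the original cycle-chain refutation.

***Maximum independent set problem.***— A set of vertices is *independent* if it contains no edge. We write $N^*$ for the largest size of such a set, and call $N^*/N$ the *independence ratio* of a graph with $N$ vertices. A *refutation* is a proof of an upper bound on $N^*$. As in Ref. [1], it succeeds if the bound is $N^*+o(N)$. The *odd girth* is the length of a shortest odd cycle. Logarithms are natural unless a base is shown.

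***Semidefinite refutation.***— For a graph $H$ and a parameter $n_0\ge2$, let $N_{\rm sd}(H)$ be the maximum of $\sum_v y_v$ over vectors $y$ satisfying three conditions.

(a) There is a symmetric matrix $Y$ with $Y_{vv}=y_v$, with $Y_{uv}=0$ on edges, and with $Y-yy^{\mathsf T}$ positive semidefinite.

(b) The sum of $y$ over any cycle of length $2k+1$ is at most $k$.

(c) The vector $y$ obeys every linear inequality on at most $n_0$ vertices that holds for all independent sets of $H$.

Condition (a) alone gives the Lovász theta function [5,6]. The cycle-chain bound $N_{\rm cc}$ of Ref. [1] is obtained by averaging inequalities (b), $y_u+y_v\le1$ on edges, and $y_v\le 1$, and then rounding down. Hence $N^*\le\lfloor N_{\rm sd}\rfloor\le N_{\rm cc}$.

We also allow branching, in the manner of Ref. [7]. Each internal node of a *search tree* picks a vertex $v$ of its remaining graph and has two children. One child deletes $v$. The other selects $v$ and deletes it together with its neighbors. A leaf with $a$ selected vertices and remaining graph $H$ returns $a+N_{\rm sd}(H)$. The tree certifies the largest value returned by a leaf.

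***The graph sequence.***— The inverse graph $G_p$ has vertex set $\mathbb F_p$, with $x$ joined to $x\pm1$ and $-1/x$. In Ref. [1] the vertex $0$ and the roots of $x^2=-1$ carry loops. We delete these vertices, which changes $N^*$ by at most three under any convention. Put

$$n_0=p^{1/200},\qquad \varphi=\frac{1+\sqrt5}{2},\qquad \rho_*=\frac{2}{2+\varphi^{3/2}}=0.49283\ldots$$

We prove three relations. First, for every fixed $0<\rho<\rho_*$, all large primes $p$, and every induced subgraph $H$ of $G_p$,

$$N_{\rm sd}(H)\ge\rho\,\bigl(|V(H)|-6\sqrt p\,\bigr).\tag{1}$$

Second, for every odd prime $p$,

$$N^*(G_p)<\Bigl(\frac12-\frac1{83}\Bigr)(p+1)<0.488\,(p+1).\tag{2}$$

Third, for all large primes $p$,

$$N^*(G_p)>0.455\,p.\tag{3}$$

Relations (1) and (2) imply exponential hardness: *for large $p$, a search tree that certifies a bound of at most $0.4885\,p$ has at least $2^{p/250}$ leaves. In particular this holds for every tree that succeeds in refutation.*

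To see this, take $\rho=0.4928$ and a leaf at depth $t$ with $a\le t$ selected vertices. At most $t+3a$ vertices have been deleted by branching. By (1), the leaf returns at least

$$a+\rho(p-t-3a)-o(p)\ \ge\ \rho p-t-o(p).$$

Every leaf thus has depth at least $0.0043p-o(p)>p/250$, and the claim follows.

***The modular group.***— The maps $Sx=-1/x$ and $Tx=x+1$ generate

$$\Gamma=\mathrm{PSL}_2(\mathbb Z)=\langle S,T\mid S^2=(ST)^3=1\rangle,$$

which acts on $\mathbb P^1(\mathbb F_p)$. Let $\chi$ be the character with $\chi(S)=\chi(T)=-1$. It factors through $\mathrm{PSL}_2(\mathbb F_2)$.

We picture $\Gamma$ by the Farey tessellation of the upper half-plane $\mathbb H$, whose triangles form a cubic tree under adjacency. Its oriented edges are $e_\gamma=\gamma(0\to\infty)$, one for each $\gamma\in\Gamma$. The edge $e_{\gamma S}$ is the reverse of $e_\gamma$. The edges $e_{\gamma T^{\pm1}}$ share a triangle and a head with $e_\gamma$. The six oriented sides of a triangle therefore form a hexagon in the Cayley graph of $\Gamma$.

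Let $L=\lfloor\frac12\log_2p\rfloor$, with $p$ large. Call $x\in\mathbb F_p$ *generic* if it is fixed by no element $\gamma\ne1$ of word length at most $L$. There are at most $3\cdot2^L$ such elements, and their matrix entries are at most $2^L\le\sqrt p$ in absolute value. Each therefore remains nontrivial modulo $p$ and fixes at most two points. So at most $6\sqrt p$ points are not generic. They include the deleted vertices, since $STS$ fixes $0$.

A word of odd length has $\chi=-1$ and is not the identity. Hence *no generic vertex lies on an odd closed walk of length at most $L$*.

Functions on $\Gamma$ can now be transferred to the graph. Fix a finitely supported $\psi:\Gamma\to\mathbb R$ with $\sum\psi^2=1$, and define

$$\mathbf v_x=\sum_{h\in\Gamma}\psi(h)\,\delta_{hx}\in\mathbb R^{\mathbb P^1(\mathbb F_p)},\qquad c_\psi(\gamma)=\sum_{h\in\Gamma}\psi(h)\psi(h\gamma).$$

For fixed $\gamma$, large $p$ and generic $x$,

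$$\langle\mathbf v_x,\mathbf v_{\gamma x}\rangle=c_\psi(\gamma).\tag{4}$$

Indeed, for $h,h'$ in the support of $\psi$, the equality $h'x=h\gamma x$ forces $h'=h\gamma$.

***Part 1: Lower bound on refutation.***— Let $y_x=\rho$ on generic vertices and $y_x=0$ elsewhere. We show that the restriction of $y$ to $H$ satisfies (a)–(c), which proves (1).

For (a) we use a radial test function of Alon–Boppana type [8]. Assign levels $0$ and $1$ to the two orientations of one Farey edge, and proceed outward through the tree of triangles. On entering a triangle through a side with levels $n,n+1$, label its hexagon cyclically by

$$n,\ n+1,\ n+2,\ n+3,\ n+2,\ n+1.$$

The other two sides then have lower levels $n+1$ and $n+2$. By the Fibonacci recursion, $O(\varphi^n)$ elements have level $n$. The level $\ell(\gamma)$ changes by exactly one along each edge of the Cayley graph.

For $0<\kappa<\varphi^{-1/2}$, the function $\psi(\gamma)\propto\chi(\gamma)\kappa^{\ell(\gamma)}$ is square summable. For $s\in\{S,T\}$ it satisfies

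$$\psi(h)\psi(hs)=-\frac{\psi(h)^2+\psi(hs)^2}{\kappa+\kappa^{-1}}.$$

Summing over $h$ gives $c_\psi(S)=c_\psi(T)=-2/(\kappa+\kappa^{-1})$. As $\kappa\to\varphi^{-1/2}$ this tends to $-\beta_*$, where

$$\beta_*=2\varphi^{-3/2}=\frac{\rho_*}{1-\rho_*}.$$

We need exact values with finite support. Let $\mathcal K$ be the convex hull of the points $(c_\psi(S),c_\psi(T))$ over finitely supported unit functions $\psi$. By truncation, $(-\beta_*,-\beta_*)$ lies in the closure of $\mathcal K$. The functions $(\delta_1\pm\delta_S)/\sqrt2$ and $(\delta_1\pm\delta_T)/\sqrt2$ give the points $(\pm1,0)$ and $(0,\pm\frac12)$, so the origin is interior to $\mathcal K$. By convexity, $(-\beta,-\beta)\in\mathcal K$ for $\beta=\rho/(1-\rho)<\beta_*$.

Concatenate the vectors of (4), scaled by the square roots of the convex weights. This gives unit vectors $\mathbf v_x$ on the generic vertices, with inner product $-\beta$ on every edge between them. Set

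$$Y_{xx'}=\rho^2+\rho(1-\rho)\langle\mathbf v_x,\mathbf v_{x'}\rangle$$

for generic $x,x'$, and set all other entries to zero. This matrix verifies (a).

For (b), an odd cycle of length at most $L$ has no generic vertex. A longer one satisfies $\rho(2k+1)\le k$ once $p$ is large.

For (c) we use ball growing [9]. Consider a valid inequality $\sum a_vy_v\le b$ on at most $n_0$ vertices. Let $W$ consist of the generic vertices with $a_v>0$, and regard $a_v$ as a weight. It suffices to find an independent subset of $W$ with at least a fraction $\rho$ of the weight of $W$.

In the graph induced on $W$, take balls $B_r$ around a heaviest vertex. Let $r$ be the least radius at which $B_{r+1}$ has at most $1.014$ times the weight of $B_r$. Then $1.014^r\le n_0$, so $2r+1\le0.72\log p+1\le L$ for large $p$. The ball $B_r$ is therefore bipartite. Select its heavier side, remove $B_{r+1}$ from $W$, and repeat. The selected set is independent and has at least a fraction $1/2.028>\rho_*$ of the weight. This completes the proof of (1).

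The same vectors limit Hoffman's bound. Let $\mu$ be the least eigenvalue of the adjacency matrix divided by three. Summing $\langle\mathbf v_x,\mathbf v_{x'}\rangle$ over edges shows that $\mu\le-\beta_*+o(1)$. Hoffman's expression $-\mu/(1-\mu)$ is thus at least $\rho_*-o(1)$.

***Part 2: Upper bound on the independence ratio.***— We use the Kim–Sarnak bound toward Selberg's conjecture [10]. If $X$ is the quotient of $\mathbb H$ by a congruence subgroup, then every bounded Lipschitz function $f$ on $X$ with mean zero satisfies

$$\int_X|\nabla f|^2\ge\lambda\int_Xf^2,\qquad\lambda=\frac{975}{4096}.\tag{5}$$

Buser used Selberg's theorem to bound the bisection width of cubic graphs [11], and our test function follows his idea of using the distance to a cut [12]. Independent sets have been related to dual curves in planar fullerene graphs [13]. The new step here is to turn an independent set into a small number of geodesics on the modular curve.

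*Occupied edges.* Let $I$ be an independent set, and write $|I|=\frac12(1-q)(p+1)$. Call $e_\gamma$ *occupied* if $\gamma^{-1}\infty \bmod p$ belongs to $I$. This property is invariant under $\Gamma_0(p)$, the stabilizer of $\infty$ modulo $p$. Independence implies two rules:

- No edge is occupied in both directions.
- No two occupied sides of a triangle have a common head.

An unoriented edge with an occupied orientation $e_\gamma$ receives the sign $\chi(\gamma)$. All other edges are *vacant*. An element $h\in\Gamma_0(p)$ multiplies all signs by $\chi(h)$.

Two occupied sides of a triangle have equal signs if they meet head to tail, and opposite signs if they have a common tail. In the second case we call the triangle *split*, and the common tail its *apex*. The third side of a split triangle is vacant, by the second rule.

*Walls.* Give each unsplit triangle the common sign of its occupied sides. If it has none, use the common value of $\chi$ on its counterclockwise sides. To each vacant edge $e$ we attach one complete geodesic, called a *wall*, according to the two triangles on $e$.

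1. If neither is split, the wall is $e$.
2. If exactly one is split, give it the sign of the other triangle. The wall is its occupied side of the opposite sign.
3. If both are split, the wall joins their apexes. The two occupied sides pointing to an endpoint of $e$ have the form $e_{\gamma T^{-1}},e_{\gamma T}$, so their signs agree. The wall thus cuts the quadrilateral into two halves, each bounded by two occupied sides of one sign. Give each half that sign.

A split triangle has only one vacant side, so it is treated exactly once. Across an occupied edge that is not a wall, both adjacent regions carry the sign of that edge. Across a vacant edge that is not a wall, the signs agree by cases 2 and 3. We obtain a locally constant function $\sigma=\pm1$ off the walls. Since the construction involves no choices,

$$\sigma(hz)=\chi(h)\sigma(z)\qquad(h\in\Gamma_0(p)).\tag{6}$$

The walls and $\sigma$ descend to $X=\Gamma(2p)\backslash\mathbb H$, because $\Gamma(2p)\subset\Gamma_0(p)\cap\ker\chi$. This subgroup is normal and torsion free. Let $M$ be its index in $\Gamma$. Then $X$ has area $\pi M/3$, its cusp widths sum to $M$, and it has $M$ oriented Farey edges. Each point of $\mathbb P^1(\mathbb F_p)$ labels $M/(p+1)$ of them, so $qM/2$ edges are vacant. The number $K$ of distinct walls on $X$ therefore satisfies

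$$1\le K\le qM/2.\tag{7}$$

The lower bound holds because $\sigma(z+1)=-\sigma(z)$ by (6).

*The test function.* Let $r(z)$ be the hyperbolic distance to the walls, and define $\theta(z)\in[0,\pi/2)$ by $\sin\theta=\tanh r$. Put

$$f=\sigma F(\theta),\qquad F(\theta)=\min(1,\theta/b),\qquad b=1.3.$$

This function vanishes on the walls and is Lipschitz. It has mean zero, since the isometry $T$ of $X$ reverses its sign. As $|\nabla\theta|\le\cos\theta$ almost everywhere, (5) gives

$$\frac{\lambda\pi M}{3}\le\int_X\bigl[|\nabla f|^2+\lambda(1-f^2)\bigr]\le\int_Xw(\theta)\cos^2\theta,\tag{8}$$

where $w=F'^2+\lambda(1-F^2)\sec^2\theta\ge0$.

*The cost of a wall.* Each wall is a $\Gamma$-image of the imaginary axis or of the unit semicircle. Cut it at the corresponding image of $i$. Each of the two halves has two sides, so there are $4K$ *quarters*. We charge each point of $X$ to a quarter containing its nearest wall point.

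Fix a quarter, and move its end to $\infty$ by an element of $\Gamma$. Its half-wall becomes a vertical ray over some $a\in\frac12\mathbb Z$, starting at height $1$ or $\frac12$. Let $g\ge\frac12$ be the horizontal distance to the next vertical wall on the chosen side. The gaps around a cusp met by walls sum to its width, and each gap belongs to two quarters. Hence

$$\sum_{\rm quarters}g\le2M.\tag{9}$$

A point charged to this quarter, with nearest wall point $a+it$, is

$$z=a\pm t\sin\theta+it\cos\theta.$$

Here $t\ge\frac12$. Also $t\sin\theta\le g/2$, since otherwise the next vertical wall would be closer. The area element is $dt\,d\theta/(t\cos^2\theta)$. The integral of $dt/t$ over the allowed range is at most $\log[(g+\frac12)/\sin\theta]$, where adding $\frac12$ keeps this bound nonnegative when the range is empty. The quarter therefore contributes at most $A\log(g+\frac12)+B$ to (8), with

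$$A=\int_0^{\pi/2}w\,d\theta<1.122,\qquad B=-\int_0^{\pi/2}w\log\sin\theta\,d\theta<0.951.\tag{10}$$

These two estimates are derived in the Supplemental Material.

Put $u=M/(2K)$. Summing over the quarters, and using (9) and the concavity of the logarithm, we obtain

$$\frac{\lambda\pi}{6}\,u\le A\log\Bigl(u+\frac12\Bigr)+B.$$

At $u=41.5$ the left side exceeds $5.17$ and the right side is below $5.15$. Beyond that point the left side grows faster. Thus $u<41.5$. By (7), $q\ge1/u>2/83$, which is (2).

***Part 3: Lower bound on the independence ratio.***— We round a Gaussian wave, a method introduced for cubic graphs of large girth in Ref. [14]. The inverse graph is full of hexagons, so we place the wave on Farey edges.

Call two Farey edges adjacent if they share a triangle, and let $m(\gamma)$ be the resulting distance from $e_1$ to $e_\gamma$. Take $\psi(\gamma)\propto\chi(\gamma)2^{-m(\gamma)/2}$ for $m(\gamma)\le R$, and zero otherwise. Since $\psi(hS)=-\psi(h)$, we have $\mathbf v_{Sx}=-\mathbf v_x$.

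Substituting $h^{-1}$ for $h$ shows that

$$(-1)^jc_\psi(T^j)=\frac1{2R+1}\sum_e2^{-(m_0(e)+m_j(e))/2}.$$

Here $m_0,m_j$ are the distances to the vertical edges over $0$ and $j$, and $e$ runs over unoriented edges within distance $R$ of both. These two edges are separated by $j$ triangles. Each of the two outer branches contributes $2^{-j/2}$ per generation. Each of the $j$ branches below the separating triangles contributes $2^{-(j+1)/2}$ per generation. Every branch has $R+O(j)$ generations, so as $R\to\infty$,

$$(-1)^jc_\psi(T^j)\to c_j:=2^{-j/2}\bigl(1+j/\sqrt8\,\bigr).\tag{11}$$

Let $\xi_x$ be the inner product of $\mathbf v_x$ with a standard Gaussian vector. The set of generic $x$ with $\xi_x>0$ contains no edge $\{x,Sx\}$. It consists of runs of consecutive residues. Keeping alternate vertices of each run gives an independent set. A run of length $k$ contributes

$$\lceil k/2\rceil\ge k-(k-1)+(k-2)_+-(k-3)_+.$$

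Let $P_j$ be the probability that $j$ consecutive values $\xi_x$ are positive. Taking expectations gives $N^*/p\ge P_1-P_2+P_3-P_4-o(1)$.

Two centered Gaussians at angle $\omega$ are both positive with probability $(\pi-\omega)/2\pi$. Three with pairwise angles $\omega_1,\omega_2,\omega_3$ are all positive with probability $(2\pi-\omega_1-\omega_2-\omega_3)/4\pi$. We bound $P_4$ by the probability that $\xi_{x+1}$, $\xi_{x+2}$ and $\xi_x+\xi_{x+3}$ are all positive. Put

$$\alpha_j=\arccos c_j,\qquad \eta=\arcsin\frac{c_1-c_2}{\sqrt{2-2c_3}}.$$

By (4) and (11), in the limit $R\to\infty$,

$$P_1=\frac12,\qquad P_2=\frac{\alpha_1}{2\pi},\qquad P_3=\frac{2\alpha_1-\alpha_2}{4\pi},\qquad P_4\le\frac{\alpha_1-2\eta}{4\pi}.$$

Letting first $p$ and then $R$ tend to infinity yields

$$\liminf_{p\to\infty}\frac{N^*}{p}\ge\frac12-\frac{\alpha_1+\alpha_2-2\eta}{4\pi}>0.4554,\tag{12}$$

which proves (3).

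***Part 4: Larger degrees.***— We now ask how wide the original cycle-chain gap can be made on other explicit sequences. *There are constants $c,C>0$ such that, for every sufficiently large fixed $d$, one can construct in deterministic polynomial time an infinite sequence of graphs of maximum degree at most $d$ with*

$$\text{odd girth}\ \ge\ \frac{c\log N}{\log d},\qquad\frac{N^*}{N}\le\frac{C\log^2d}{d}.\tag{13}$$

If the odd girth is $g$, the constant vector $(1-1/g)/2$ satisfies all cycle and chain inequalities. These graphs therefore have $N_{\rm cc}/N\ge\frac12-O(\log d/\log N)$.

Every triangle-free graph of maximum degree $d$ has ratio at least $(1-o(1))\log d/d$ [15], so (13) is optimal up to a factor $O(\log d)$. The best explicit bound we know at logarithmic odd girth is the spectral bound $O(1/\sqrt d)$ for Ramanujan graphs [16]. The logarithmic rate matters here, since slowly growing girth can be reached by exhaustive search. Our construction combines derandomized graph products [17] with sparsification by dispersers [18], and uses parity to avoid short odd cycles.

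Let $Q$ be a nonbipartite Lubotzky–Phillips–Sarnak graph of degree $\Delta=74$ on $n$ vertices. Its girth is at least $\frac23\log_{73}n$, and its nontrivial eigenvalues are at most $2\sqrt{73}$ in absolute value [16]. For small $\varepsilon>0$ put

$$k=\lceil70\log(2/\varepsilon)\rceil,\qquad m=k\Delta^{2k-1},\qquad d'=\lceil3\varepsilon^{-1}\log(e/\varepsilon)\rceil.$$

Choose a bipartite graph $D$ on $m+m$ vertices, of maximum degree at most $d'$, with an edge between any two sets of $s=\lceil\varepsilon m\rceil$ vertices on opposite sides. A union of $d'$ random perfect matchings fails with probability at most $(e/\varepsilon)^{2s}e^{-\varepsilon sd'}<1$. So $D$ exists, and it can be found in time independent of $n$.

The vertices of the new graph are the $N=n\Delta^{2k-1}$ walks $\pi=(\pi_1,\ldots,\pi_{2k})$ in $Q$. A *slot* is a pair $(\pi,i)$, located at $\pi_i$. Each vertex of $Q$ carries $m$ slots with $i$ even and $m$ with $i$ odd. Place a copy of $D$ between these two classes, and join two walks whenever two of their slots are joined. The maximum degree is at most $2kd'$.

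An edge $\pi\sim\pi'$ gives a walk in $Q$ from $\pi_1$ to $\pi'_1$ of odd length less than $4k$. Thus there are no loops for large $n$, and the odd girth is at least the girth of $Q$ divided by $4k$.

Now let $I$ be independent. At each vertex of $Q$, one of the two classes contains fewer than $\varepsilon m$ slots of walks in $I$. For some parity $j$ this happens on a set $U$ of at least $n/2$ vertices. Let $Z(\pi)$ count the indices $i$ of parity $j$ with $\pi_i\in U$. Then $\sum_{\pi\in I}Z(\pi)\le\varepsilon mn=\varepsilon kN$, so at most $4\varepsilon N$ walks in $I$ have $Z\ge k/4$.

To count the other walks we use the expander Chernoff bound [19]. For a stationary walk of $k$ vertices whose nontrivial normalized eigenvalues are at most $\mu$ in absolute value, the number of visits to a set deviates from its mean by at least $\delta k$ with probability at most $2e^{-\delta^2(1-\mu)k/4}$. Apply this to $Q^2$, with $\mu<1/16$ and $\delta=1/4$. At most $2e^{-k/70}N\le\varepsilon N$ walks have $Z<k/4$. Hence $|I|\le5\varepsilon N$. Taking $\varepsilon$ to be a large constant times $\log^2d/d$ makes $2kd'\le d$ and proves (13).

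***Discussion.***— The inverse graphs are hard for a wider class of refutations than the one they were designed to defeat. The theta function cannot certify a ratio below $0.4928$, even with odd cycles and all small valid inequalities, whereas the true ratio is eventually below $0.488$. Both Hoffman's bound and our bound rest on an eigenvalue. The difference is that our test function depends nonlinearly on the independent set, through the distance to its walls.

Relation (3) shows that the upper bound can never be lowered past $0.455$. It also qualifies the analogy with random graphs drawn in Ref. [1]. Random cubic graphs have limiting ratio below $0.4509$ [20] (see Ref. [21] for the current picture), so the inverse graphs have strictly larger independent sets.

We have not shown that $N^*(G_p)/p$ converges, and our interval neither confirms nor excludes the numerical value $0.46$. We also prove nothing about higher levels of the sum-of-squares hierarchy, which may be able to reproduce the argument of Part 2. Whether some fixed level finds the true ratio of the inverse graphs remains open, as does the last logarithmic factor in (13).

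---

**References**

[1] N. Shiraishi and J. Takahashi, *Constructing concrete hard instances of the maximum independent set problem*, arXiv:1807.03739.

[2] S. Hoory, N. Linial, and A. Wigderson, *Expander graphs and their applications*, Bull. Amer. Math. Soc. **43**, 439 (2006).

[3] I. Dinur, Y. Filmus, P. Harsha, and M. Tulsiani, *Explicit SoS lower bounds from high-dimensional expanders*, ITCS (2021).

[4] M. Hopkins and T.-C. Lin, *Explicit lower bounds against Ω(n)-rounds of sum-of-squares*, FOCS (2022).

[5] L. Lovász, *On the Shannon capacity of a graph*, IEEE Trans. Inf. Theory **25**, 1 (1979).

[6] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer (1988).

[7] V. Chvátal, *Determining the stability number of a graph*, SIAM J. Comput. **6**, 643 (1977).

[8] A. Nilli, *On the second eigenvalue of a graph*, Discrete Math. **91**, 207 (1991).

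[9] B. Awerbuch, *Complexity of network synchronization*, J. ACM **32**, 804 (1985).

[10] H. Kim and P. Sarnak, Appendix 2 to H. Kim, J. Amer. Math. Soc. **16**, 139 (2003).

[11] P. Buser, *On the bipartition of graphs*, Discrete Appl. Math. **9**, 105 (1984).

[12] P. Buser, *A note on the isoperimetric constant*, Ann. Sci. École Norm. Sup. **15**, 213 (1982).

[13] L. Faria, S. Klein, and M. Stehlík, *Odd cycle transversals and independent sets in fullerene graphs*, SIAM J. Discrete Math. **26**, 1458 (2012).

[14] E. Csóka, B. Gerencsér, V. Harangi, and B. Virág, *Invariant Gaussian processes and independent sets on regular graphs of large girth*, Random Struct. Algorithms **47**, 284 (2015).

[15] J. B. Shearer, *A note on the independence number of triangle-free graphs*, Discrete Math. **46**, 83 (1983).

[16] A. Lubotzky, R. Phillips, and P. Sarnak, *Ramanujan graphs*, Combinatorica **8**, 261 (1988).

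[17] N. Alon, U. Feige, A. Wigderson, and D. Zuckerman, *Derandomized graph products*, Comput. Complexity **5**, 60 (1995).

[18] L. Trevisan, *Non-approximability results for optimization problems on bounded degree instances*, STOC (2001).

[19] A. Healy, *Randomness-efficient sampling within NC¹*, Comput. Complexity **17**, 3 (2008).

[20] M. Lelarge and M. Oulamara, *Replica bounds by combinatorial interpolation for diluted spin systems*, J. Stat. Phys. **173**, 917 (2018).

[21] E. Csóka and V. Harangi, *The independence ratio of random regular graphs and the limits of factors of iid*, arXiv:2612.51040.

---

## Supplemental Material: Evaluation of the constants

*The constant $A$ in (10).* The function $w$ equals $b^{-2}+\lambda(1-\theta^2/b^2)\sec^2\theta$ on $[0,b]$ and vanishes beyond $b$. Integration by parts gives

$$A=\frac1b+\frac{2\lambda}{b^2}\int_0^b\theta\tan\theta\,d\theta.$$

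Put $\delta=\pi/2-b=0.270796\ldots$. We use $\int_0^{\pi/2}\log\cos t\,dt=-\frac\pi2\log2$, and $-\log\sin t\le-\log t+t^2/5$ for $0<t\le\delta$. Then

$$\begin{aligned}
\int_0^b\theta\tan\theta\,d\theta
&=-b\log\cos b-\frac\pi2\log2-\int_0^\delta\log\sin t\,dt\\
&\le-b\log\cos b-\frac\pi2\log2+\delta(1-\log\delta)+\frac{\delta^3}{15}\\
&<1.7143-1.0887+0.6246+0.0014<1.252.
\end{aligned}$$

Hence $A<0.76924+0.28171\times1.252<1.122$.

*The constant $B$ in (10).* Since $\theta\ge\sin\theta$, we have throughout $[0,\pi/2)$

$$w(\theta)\le\frac{1+\lambda}{b^2}+\lambda\Bigl(1-\frac1{b^2}\Bigr)\sec^2\theta.$$

The integrals of $-\log\sin\theta$ and $-\sec^2\theta\,\log\sin\theta$ over this interval are $\frac\pi2\log2$ and $\frac\pi2$. Therefore

$$B\le\frac\pi2\left[\frac{(1+\lambda)\log2}{b^2}+\lambda\Bigl(1-\frac1{b^2}\Bigr)\right]<0.951.$$

*The angles in (12).* The values below are rounded to five decimals.

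| $c_1$ | $c_2$ | $c_3$ | $\alpha_1$ | $\alpha_2$ | $\eta$ |
|---|---|---|---|---|---|
| 0.95711 | 0.85355 | 0.72855 | 0.29395 | 0.54803 | 0.14101 |

Thus $\alpha_1+\alpha_2-2\eta<0.5601$, and $\frac12-0.5601/(4\pi)>0.4554$.
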